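# On the Width of Neural Networks that Invert a Nearly Euclidean Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steepest descent in a Riemannian metric $g$ requires the vector $g^{-1}v$. For nearly Euclidean metrics, Chen, Huang, Chen and Liu proposed learning the inverse with a neural network, on the grounds that one hidden layer is universal. We determine what this costs. Let $g$ range over the symmetric $n\times n$ matrices with $\|g-I\|\le r<1$. A one-hidden-layer network that computes $g^{-1}v$ with residual $\varepsilon$ needs, and can achieve, width
$$\Theta(n^k),\qquad k=\left\lceil\frac{\operatorname{arcosh}(1/\varepsilon)}{\operatorname{arcosh}(1/r)}\right\rceil .$$
The lower bound allows unbounded weights and a different activation in every neuron. More generally, for every continuous $f$, the optimal width for $f(A)v$ is $\Theta(n^{d+1})$, where $d$ is the approximate degree of $f$. Keeping the loss $\|I-g\tilde g\|_F^2$ below $1$ takes width $n^{\Theta(\log n)}$.

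**Keywords:** Neural network, Natural gradient, Matrix function, Lower bound, Tensor rank

## 1 Introduction

A metric close to the Euclidean one can be inverted approximately by a few terms of a power series. It can also be inverted approximately by a neural network. The second method looks more flexible, since a network may choose its own features and nonlinearities. This paper shows that with one hidden layer the two methods have the same limits.

Chen et al. (2021) meet both methods when they train networks on linearly nearly Euclidean manifolds, whose metrics are small perturbations of $I$. Their *weak approximation* replaces $g^{-1}$ by $2I-g$. Their *strong approximation* passes the $n(n+1)/2$ entries of $g$ to a network, whose output $\tilde g$ is fitted with the loss $\|I-g\tilde g\|^2$. They justify it by universal approximation with a single hidden layer, which gives no information about width. Since $n$ counts the parameters being trained, the dependence on $n$ decides how much the strong approximation can improve on the weak one.

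For deep networks, Kutyniok et al. (2022) invert well-conditioned matrices with $n^3$ weights up to logarithmic factors, and Dörich et al. (2026) treat structured systems. Ji et al. (2025) prove impossibility results for neural inversion, which come from the behavior near singular matrices. For one hidden layer, Eldan and Shamir (2016) and Daniely (2017) give exponential lower bounds for specially constructed oscillating targets. The former use a measure of unbounded support, and the latter bounds the weights. Polynomial approximation yields lower bounds for matrix functions in query models, as shown by Montanaro and Shao (2024) and Dereziński et al. (2026), but a network sees the whole matrix. We know of no earlier width lower bound for well-conditioned inversion that exceeds the order $n^2$ of the input dimension.

Our contributions are the following.

1. For every continuous $f$ and every fixed accuracy, we find the optimal width for $(A,v)\mapsto f(A)v$ up to a constant factor (Theorem 8).
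2. We do the same for $A\mapsto f(A)$ when the approximate degree is odd. When it is even, a polynomial improvement of our lower bound would prove that the matrix multiplication exponent exceeds $2$.
3. We show that every network of polynomial width has squared Frobenius loss $\Omega(n)$, and that loss $1$ takes width $n^{\Theta(\log n)}$ (Theorem 9 and Corollary 11).
4. We deduce that improving the residual of the weakly approximated gradient by a factor of two already takes $\Omega(n^3)$ neurons (Section 4.1).

## 2 Shallow Networks

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. A matrix $U$ is an *isometry* if $U^\top U=I$.

### 2.1 Width and Approximate Degree

**Definition 1.** A *network of width $m$* is a map between finite-dimensional vector spaces of the form
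$$N(z)=C_0+\sum_{j=1}^m C_j\,\sigma_j(\ell_j(z)).$$
Here the $\ell_j$ are linear forms, the $C_j$ lie in the output space, and the $\sigma_j:\mathbb R\to\mathbb R$ are arbitrary locally bounded Borel functions.

Biases are absorbed in the $\sigma_j$. Composing with affine maps on either side does not increase the width.

**Definition 2.** Let $a<b$, and let $f$ and $w>0$ be continuous on $[a,b]$. Let $\mathcal S_n$ be the set of symmetric $n\times n$ matrices with spectrum in $[a,b]$. We denote by $M^{\rm vec}_n(\varepsilon)$ the least width of a network with
$$|w(A)(f(A)v-N(A,v))|\le\varepsilon\qquad(A\in\mathcal S_n,\ |v|\le1),$$
and by $M^{\rm mat}_n(\varepsilon)$ the least width of a network with
$$\|w(A)(f(A)-N(A))\|\le\varepsilon\qquad(A\in\mathcal S_n).$$
Put $E_d=\min_{\deg p\le d}\|w(f-p)\|_\infty$ and $E_{-1}=\|wf\|_\infty$. For $0<\varepsilon<E_{-1}$, the *approximate degree* is the integer $d\ge0$ with $E_d\le\varepsilon<E_{d-1}$.

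The weight $w=1$ gives the usual error. The choice $f(x)=1/x$, $w(x)=x$ gives the residual $I-AN(A)$.

### 2.2 Realization of Matrix Polynomials

Let $\mathsf R_n=n^{\omega+o(1)}$ be the tensor rank of $n\times n$ real matrix multiplication. Our upper bounds come from a standard construction.

**Lemma 3.** *Let $\deg p\le d$. The maps $(A,v)\mapsto p(A)v$ and $A\mapsto p(A)$ are networks of width at most $(d+1)(2n)^{d+1}$. If $d$ is even, the second is also a network of width at most $(d+1)2^d\,\mathsf R_n^{d/2}$. With $d+2$ times as many neurons, $\tanh$ networks approximate these maps arbitrarily well on compact sets.*

**Proof.** See Appendix A. ∎

## 3 Width of Networks for Matrix Functions

We first show that a narrow network has almost no correlation with a product of matrices. We then embed such a product in $f(A)$. The factors are tall, so that Gaussian factors are nearly isometries. This is what allows the embedding to reach the exact threshold $E_{d-1}$.

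### 3.1 Analysis on Products of Near-Isometries

Fix $k\ge1$ and sizes $n_0\le\dots\le n_k$. For $X=(X_1,\dots,X_k)$ with $X_i\in\mathbb R^{n_i\times n_{i-1}}$, put
$$\Pi(X)=X_k\cdots X_1,\qquad R=\begin{cases}n_0n_1\cdots n_k,&k\text{ odd},\\ n_1\cdots n_k,&k\text{ even}.\end{cases}$$
Consider the multilinear form $\tau(X_1,\dots,X_k,C)=\langle C,\Pi(X)\rangle$. We give multilinear forms the Euclidean inner product of their coefficients, so that $|\tau|^2=n_0\cdots n_k$.

The next lemma uses the partial derivative argument for iterated products of Nisan and Wigderson (1997). The role of parity is familiar from cycle tensors (Christandl and Zuiddam, 2019).

**Lemma 4.** *Given $m<R$ tuples $(W_{j1},\dots,W_{jk},C_j)$, there is a multilinear form $\tau'$ that vanishes on each of them and satisfies*
$$\langle\tau,\tau'\rangle=|\tau'|^2\ge(1-m/R)\,|\tau|^2 .$$

**Proof.** In terms of matrix units,
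$$\tau=\sum_{i_0,\dots,i_k}e_{i_1i_0}\otimes e_{i_2i_1}\otimes\cdots\otimes e_{i_ki_{k-1}}\otimes e_{i_ki_0}.$$
Group the $k+1$ factors by the parity of their position, so that $\tau\in H_{\rm odd}\otimes H_{\rm even}$. Each of $i_1,\dots,i_k$ occurs once in each group. The index $i_0$ occurs once in each group if $k$ is odd, and only in the odd group if $k$ is even. Hence $\dim H_{\rm even}=R$, and $\tau$, viewed as a map $H_{\rm even}\to H_{\rm odd}$, is a multiple of an isometry.

Each tuple defines a tensor $a_j\otimes b_j$ with $b_j\in H_{\rm even}$. Let $Q$ be the orthogonal projection onto the orthogonal complement of $b_1,\dots,b_m$, and set $\tau'=(I\otimes Q)\tau$. Then $\tau'$ is orthogonal to every $a_j\otimes b_j$, and $\langle\tau,\tau'\rangle=|\tau'|^2=(\operatorname{rank}Q/R)\,|\tau|^2$. ∎

To pass from tensors to networks, we regard $\tau'$ as a differential operator that annihilates every neuron. Such operators are classical for ridge functions (Diaconis and Shahshahani, 1984), and the integration by parts below is the score function identity used by Janzamin et al. (2015). Since nothing controls the network outside its domain, we need test functions with compact support.

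For $X\in\mathbb R^{p\times q}$ with $p\ge q$, let $s(X)$ be the largest distance from $1$ of its $q$ singular values.

**Lemma 5.** *Let $0<\eta\le4$ and $q/p\le\eta^2/16$. Let $X\in\mathbb R^{p\times q}$ have independent $\mathcal N(0,1/p)$ entries. There are bounded functions $\chi(X)\in[0,1]$ and $Y(X)\in\mathbb R^{p\times q}$, vanishing when $s(X)>\eta$, such that*
$$\mathbb E[F(X)\,Y]=\frac1p\,\mathbb E[\chi\,\nabla F(X)]\quad\text{for every smooth }F,\qquad \mathbb E[Y_{ij}Y_{i'j'}]=\frac{y^2}{p}\,\delta_{ii'}\delta_{jj'}. \tag{1}$$
*Moreover, $\mathbb E\chi\ge1-2e^{-\eta^2p/32}$ and $0<y\le1+2/(\eta p)$.*

**Proof.** See Appendix B. ∎

**Theorem 6.** *Let $0<\eta\le4$ and $n_{i-1}/n_i\le\eta^2/16$ for $1\le i\le k$. Put $K=\{X:s(X_i)\le\eta\text{ for all }i\}$. Every network $N$ of width $m<R$ satisfies*
$$\sup_{X\in K}\|\Pi(X)-N(X)\|_F\ \ge\ \sqrt{n_0\Big(1-\frac mR\Big)}\ \prod_{i=1}^k\frac{(1-2e^{-\eta^2n_i/32})_+}{1+2/(\eta n_i)} .$$

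**Proof.** Write
$$N(X)=C_0+\sum_{j=1}^m C_j\,\sigma_j(\ell_j(X)),\qquad \ell_j(X)=\sum_i\langle W_{ji},X_i\rangle,$$
and take $\tau'$ from Lemma 4. Let the $X_i$ be independent Gaussian matrices as in Lemma 5, with associated $\chi_i,Y_i,y_i$. Define a random matrix $P\in\mathbb R^{n_k\times n_0}$ by
$$\langle C,P\rangle=\tau'(Y_1,\dots,Y_k,C).$$
It is bounded and vanishes outside $K$. Put $\nu=n_1\cdots n_k$.

For smooth $\sigma$, applying the first identity in (1) once in each block gives
$$\mathbb E\big[\sigma(\ell_j(X))\langle C_j,P\rangle\big]=\nu^{-1}\,\mathbb E\big[\chi_1\cdots\chi_k\,\sigma^{(k)}(\ell_j(X))\big]\,\tau'(W_{j1},\dots,W_{jk},C_j)=0 .$$
The left side is the integral of $\sigma$ against a finite signed measure with compact support in $\mathbb R$. That measure is therefore zero, and the left side also vanishes for $\sigma=\sigma_j$. Taking $F=1$ in (1) shows that $\mathbb EP=0$. Thus $\mathbb E\langle N,P\rangle=0$.

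By (1), multilinearity and independence,
$$\mathbb E\langle\Pi,P\rangle=\frac{\langle\tau,\tau'\rangle}{\nu}\prod_i\mathbb E\chi_i,\qquad \mathbb E\|P\|_F^2=\frac{|\tau'|^2}{\nu}\prod_iy_i^2 .$$
The Cauchy–Schwarz inequality now yields
$$\big(\mathbb E[\mathbf 1_K\|\Pi-N\|_F^2]\big)^{1/2}\ \ge\ \frac{\mathbb E\langle\Pi-N,P\rangle}{(\mathbb E\|P\|_F^2)^{1/2}}=\frac{|\tau'|}{\sqrt\nu}\prod_i\frac{\mathbb E\chi_i}{y_i}.$$
The bounds in Lemmas 4 and 5 finish the proof. ∎

### 3.2 Fixed Accuracy in the Operator Norm

Polynomial approximation errors are attained on tridiagonal matrices. The next lemma is a weighted form of this known fact. Compare Greenbaum (1979) for residuals and Montanaro and Shao (2024) for $w=1$.

**Lemma 7.** *Suppose $E_{d-1}>0$. There is a symmetric tridiagonal matrix $J$, indexed by $0,\dots,d$ and with spectrum in $[a,b]$, such that*
$$|f(J)_{d0}|=\zeta E_{d-1},\qquad\text{where }\zeta=|w(J)^{-1}e_d| .$$

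**Proof.** See Appendix C. ∎

**Theorem 8.** *Fix $f$, $w$ and $0<\varepsilon<E_{-1}$, and let $d$ be the approximate degree. As $n\to\infty$:*

1. *$M_n^{\rm vec}(\varepsilon)=\Theta(n^{d+1})$.*
2. *If $d$ is odd, then $M_n^{\rm mat}(\varepsilon)=\Theta(n^{d+1})$.*
3. *If $d\ge2$ is even, then $\Omega(n^d)\le M_n^{\rm mat}(\varepsilon)\le\min\{O(n^{d+1}),\,n^{d\omega/2+o(1)}\}$.*

**Proof.** The upper bounds follow from Lemma 3. For the lower bounds, let $N$ be a network of width $m$ and error at most $\varepsilon$. Take $J$ from Lemma 7. After changing the signs of $f$ and $N$ if necessary, $f(J)_{d0}=\zeta E_{d-1}$. Define
$$c=\tfrac12\zeta(E_{d-1}-\varepsilon),\qquad B=\|f\|_\infty+\frac{\varepsilon}{\min w},\qquad t_0=\frac{a+b}2,\qquad h=\frac{b-a}2 .$$
The number $\eta\in(0,1/2)$ will be chosen small, independently of $n$ and $N$.

*Step 1: a block version of $J$.* Put $L=\lceil16/\eta^2\rceil$ and
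$$q_l=L^l\left\lfloor\frac{n}{1+L+\dots+L^d}\right\rfloor\qquad(0\le l\le d).$$
Split $\mathbb R^n$ into blocks of sizes $q_0,\dots,q_d$ and a remainder. Let $\iota_l$ be the inclusion of block $l$. For $Z=(Z_1,\dots,Z_d)$ with $Z_l\in\mathbb R^{q_l\times q_{l-1}}$, let $A(Z)$ be the symmetric block tridiagonal matrix with diagonal blocks $J_{ll}I$ and subdiagonal blocks $J_{l,l-1}Z_l$. On the remainder it equals $t_0I$.

Suppose $U=(U_1,\dots,U_d)$ consists of isometries. Choose orthonormal bases of the blocks successively so that each $U_l$ is the inclusion of the first coordinates. For each $i$, the $i$-th basis vectors of the blocks with $q_l\ge i$ span an invariant subspace of $A(U)$. On it, $A(U)$ acts by a trailing principal submatrix of $J$, which is $J$ itself when $i\le q_0$.

Principal submatrices of $J$ have spectrum in $[a,b]$, so $A(U)\in\mathcal S_n$. With $\Omega=\iota_dU_d\cdots U_1$, the same decomposition gives
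$$\Omega^\top f(A(U))\,\iota_0=\zeta E_{d-1}I,\qquad\|\Omega^\top w(A(U))^{-1}\|=\zeta . \tag{2}$$

Now suppose only that $s(Z_l)\le\eta$ for all $l$. Let $U_l$ be the isometric polar factor of $Z_l$, so that $\|Z_l-U_l\|\le\eta$. Since $|J_{l,l-1}|\le\|J-t_0I\|\le h$, we have $\|A(Z)-A(U)\|\le2h\eta$. Hence the affine function
$$\tilde A(Z)=t_0I+\frac{A(Z)-t_0I}{1+2\eta}$$
satisfies
$$\tilde A(Z)\in\mathcal S_n,\qquad\|\tilde A(Z)-A(U)\|\le4h\eta . \tag{3}$$

*Step 2: the network correlates with a product.* In the matrix problem, set $k=d$, $(n_0,\dots,n_k)=(q_0,\dots,q_d)$ and $X=Z$, and put
$$S(X)=N(\tilde A(Z))\,\iota_0,\qquad U_0=I_{q_0}.$$
In the vector problem, set $k=d+1$, $(n_0,\dots,n_k)=(1,q_0,\dots,q_d)$ and $X=(Z_0,Z)$ with $Z_0\in\mathbb R^{q_0}$, and put
$$S(X)=N\Big(\tilde A(Z),\frac{\iota_0Z_0}{1+\eta}\Big),\qquad U_0=\frac{Z_0}{|Z_0|}.$$
In both cases $N'=\iota_d^\top S$ is a network of width $m$ in $X$, and the sizes satisfy the hypothesis of Theorem 6 for large $n$.

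Let $X\in K$. The input given to $N$ is admissible by (3), so $\|S\|\le B$. The maps $A\mapsto f(A)$ and $A\mapsto w(A)$ are uniformly continuous on $\mathcal S_n$ in operator norm, with a modulus independent of $n$. Indeed, this holds for polynomials and passes to uniform limits. By (3), for sufficiently small $\eta$,
$$\big\|w(A(U))\big(f(A(U))\,\iota_0U_0-S\big)\big\|\le\tfrac12(E_{d-1}+\varepsilon).$$
Multiply on the left by $U_0^\top\Omega^\top w(A(U))^{-1}$ and use (2). For the isometry $V=U_d\cdots U_0$ we obtain
$$\|\zeta E_{d-1}I-V^\top N'\|\le\tfrac12\zeta(E_{d-1}+\varepsilon).$$
Taking the trace gives $\langle V,N'\rangle\ge cn_0$.

*Step 3: correlation forces width.* Since $\|V\|_F^2=n_0$ and $\|N'\|_F^2\le B^2n_0$,
$$\|V-cB^{-2}N'\|_F^2\le n_0(1-c^2/B^2).$$
Also $\|\Pi(X)-V\|\le(1+\eta)^k-1$. The constants $c$ and $B$ do not depend on $\eta$, so we may fix $\eta$ small enough that
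$$\sup_K\|\Pi-cB^{-2}N'\|_F^2\le n_0\Big(1-\frac{c^2}{2B^2}\Big).$$
The product in Theorem 6 tends to $1$ as $n\to\infty$. Therefore $m\ge c^2R/(4B^2)$ for large $n$.

In the vector problem $n_0=1$, so $R=q_0\cdots q_d=\Theta(n^{d+1})$ for either parity. In the matrix problem, $R=\Theta(n^{d+1})$ for odd $d$ and $R=\Theta(n^d)$ for even $d$. ∎

**Remark.** If $\omega=2$, the exponent $d$ in part 3 is optimal. If $E_d<\varepsilon$, all the upper bounds are attained by $\tanh$ networks. The lower bounds cover ReLU networks, for which we do not claim matching upper bounds.

### 3.3 High Accuracy in the Frobenius Norm

The constants in Theorem 8 depend on the degree. For the inverse, blocks of equal size give an estimate that is uniform in the degree.

**Theorem 9.** *There is an absolute constant $n_*$ with the following property. Let $n\ge n_*$ and $0<r<1$, and let $k$ be an integer with $1\le k\le n^{1/3}$. Every network of width $m\le(n/(16k))^k$ satisfies*
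$$\sup_{g=g^\top,\ \|g-I\|\le r}\|I-gN(g)\|_F\ \ge\ \frac18\Big(\frac r{12800}\Big)^k\sqrt{\frac nk}.$$

**Proof.** Call the supremum $\varepsilon$. Take $\eta=4$ and
$$n_0=\dots=n_k=\lfloor n/(k+1)\rfloor\ge n/(4k).$$
Let $H=H(X)$ be the symmetric block tridiagonal matrix with zero diagonal and subdiagonal blocks $X_i/10$, padded with zeros to size $n$. On $K$ we have $\|X_i\|\le5$, so $\|H\|\le1$. The corner block $(H^l)_{k0}$ vanishes for $l<k$ and equals $10^{-k}\Pi(X)$ for $l=k$.

We isolate this term by interpolation. Put $\rho=r/80$ and $t_j=\rho(k+j)/(2k)$ for $0\le j\le k$. Let $\lambda_j$ be the Lagrange weights for evaluation at $0$, so that $\sum_j\lambda_jt_j^l=\delta_{l0}$ for $0\le l\le k$. They satisfy
$$|\lambda_j|=\frac{\prod_{i\ne j}(k+i)}{j!\,(k-j)!}\le\binom{2k}k\binom kj,\qquad\sum_j|\lambda_j|\le8^k .$$
The Neumann series gives
$$\Big\|\Pi(X)-10^k\sum_j\lambda_jt_j^{-k}\big[(I-t_jH)^{-1}\big]_{k0}\Big\|\le80^k\sum_{l>k}\rho^l\le\frac1{40}.$$

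Replace each inverse by $N(I-t_jH)$. Since $\|(I-t_jH)^{-1}\|\le2$, this changes it by at most $2\varepsilon$ in Frobenius norm. As $t_j\ge\rho/2$, we obtain a network $N'$ of width $(k+1)m$ with
$$\sup_K\|\Pi-N'\|_F\le\frac{\sqrt{n_0}}{40}+2\varepsilon\Big(\frac{12800}r\Big)^k. \tag{4}$$
Its width is at most $(k+1)(n_0/4)^k\le R/2$. Moreover, $k/n_0\le4n^{-1/3}$, so the product in Theorem 6 is at least $0.9$ for $n\ge n_*$. The left side of (4) is thus at least $0.6\sqrt{n_0}$. It follows that $\varepsilon\ge\frac14(r/12800)^k\sqrt{n_0}$, which proves the claim. ∎

## 4 Gradient Flow of Nearly Euclidean Metrics with Shallow Networks

Fix $0<r<1$, and let $g$ range over all symmetric matrices with $\|g-I\|\le r$. This is Definition 2 with $[a,b]=[1-r,1+r]$, $f(x)=1/x$ and $w(x)=x$. The extremal property of the Chebyshev polynomials $T_k$ states that
$$E_{k-1}=\min_{\deg p\le k-1}\ \max_{|x-1|\le r}|1-xp(x)|=\frac1{T_k(1/r)}=\frac1{\cosh(k\operatorname{arcosh}(1/r))}. \tag{5}$$
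For $0<\varepsilon<1$, the approximate degree is therefore $k(\varepsilon)-1$, where
$$k(\varepsilon)=\left\lceil\frac{\operatorname{arcosh}(1/\varepsilon)}{\operatorname{arcosh}(1/r)}\right\rceil .$$

### 4.1 Improving the Weak Approximation

**Corollary 10.** *For fixed $0<\varepsilon<1$, the least width of a network with $|v-gN(g,v)|\le\varepsilon$ for all $g$ and all $|v|\le1$ is $\Theta(n^{k(\varepsilon)})$.*

**Proof.** Combine (5) with part 1 of Theorem 8. ∎

The weak approximation has residual $I-g(2I-g)=(I-g)^2$, whose largest norm is $r^2$. Corollary 10 shows that a network of width $o(n^3)$ has worst-case residual at least
$$\frac{r^2}{2-r^2}-o(1).$$
Halving the residual of the weak approximation therefore takes $\Omega(n^3)$ neurons. This is the order of the operation count for solving the system exactly by Gaussian elimination. For $r=1/2$ and $\varepsilon=0.01$, the optimal width is $\Theta(n^5)$.

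### 4.2 Cost of the Strong Approximation

**Corollary 11.** *Let $\tilde g=N(g)$.*

1. *For fixed $0<\varepsilon<r$, the bound $\sup_g\|I-g\tilde g\|\le\varepsilon$ requires width $\Omega(n^{2\lfloor k(\varepsilon)/2\rfloor})$, and width $O(n^{k(\varepsilon)})$ suffices.*
2. *If the width is bounded by a fixed polynomial in $n$, then $\sup_g\|I-g\tilde g\|_F^2=\Omega(n)$.*
3. *Uniformly for $e^{-n^{1/3}}\le\varepsilon\le1$, the least width with $\sup_g\|I-g\tilde g\|_F\le\varepsilon$ is $n^{\Theta(\log(n/\varepsilon))}$. The constants depend only on $r$.*

**Proof.** Part 1 follows from (5) and Theorem 8. Part 2 is Theorem 9 with $k$ fixed and larger than the degree of the polynomial.

For the lower bound in part 3, take
$$k=\left\lfloor\frac{\log(n^{1/4}/\varepsilon)}{\log(12800/r)}\right\rfloor .$$
For large $n$ we have $1\le k\le n^{1/3}$ and $k=\Theta(\log(n/\varepsilon))$. The bound in Theorem 9 is then at least $\varepsilon n^{1/12}/8>\varepsilon$. Hence the width exceeds $(n/(16k))^k\ge n^{k/2}$.

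For the upper bound, (5) provides $k'=O(\log(n/\varepsilon))$ with $\sqrt n\,E_{k'-1}<\varepsilon$. Lemma 3 gives a network of width $k'(2n)^{k'}$. ∎

The constant output $\tilde g=I$ has squared Frobenius loss at most $r^2n$. By part 2, polynomial width improves on this by only a constant factor.

**Remark.** These bounds concern general nearly Euclidean metrics. They do not apply to the special family $g=I-uu^\top$, with $u=\tanh(\tau\xi)$, that Chen et al. use for training. On that family the Sherman–Morrison formula gives $g^{-1}v=v+u\langle u,v\rangle/(1-|u|^2)$ in $O(n)$ operations, so no network is needed.

## 5 Conclusion

At every fixed accuracy, the width that one hidden layer needs to compute $f(A)v$ has the same order as the width obtained by expanding the best polynomial into monomials. For steepest descent in a nearly Euclidean metric, **each further step of Chebyshev iteration costs a shallow network a further factor of $n$ in width**. A general strong approximation with polynomial size and bounded Frobenius loss must therefore use more than one hidden layer. For matrix output and even degree the exact exponent remains open, and our lower bound cannot be raised there without proving $\omega>2$.

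## Appendix A. Proof for Lemma 3

The polarization identity
$$z_1\cdots z_l=\frac1{2^l\,l!}\sum_{s\in\{\pm1\}^l}s_1\cdots s_l\,(s_1z_1+\dots+s_lz_l)^l$$
represents a product of $l$ linear forms by $2^l$ neurons. Expanding $A^lv$ gives $n^{l+1}$ terms, each a fixed vector times a product of $l+1$ coordinates. Expanding $A^l$ gives $n^{l+1}$ terms, each a fixed matrix times a product of $l$ coordinates. Summing over $l\le d$ proves the first bound.

By the definition of tensor rank,
$$A^2=\sum_{j=1}^{\mathsf R_n}\ell_j(A)\,\ell_j'(A)\,C_j$$
for some linear forms $\ell_j,\ell_j'$ and fixed matrices $C_j$. Multiplying out $s$ copies expresses $A^{2s}$ by $\mathsf R_n^s$ products of linear forms with matrix coefficients. Likewise $A^{2s-1}$ needs at most $n^2\mathsf R_n^{s-1}\le\mathsf R_n^s$ such products. This proves the second bound.

Finally, choose $\beta$ with $\tanh^{(l)}(\beta)\ne0$. The $l$-th difference quotient of $h\mapsto\tanh(\beta+ht)$ at $h=0$ uses $l+1$ neurons. It converges to $\tanh^{(l)}(\beta)\,t^l$ locally uniformly in $t$. Only powers $l\le d+1$ occur above. ∎

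## Appendix B. Proof for Lemma 5

Put $\chi=\min\{1,(2-2s(X)/\eta)_+\}$. Singular values are $1$-Lipschitz in the Frobenius norm, so $\chi$ is compactly supported and $(2/\eta)$-Lipschitz. Define
$$Y=\chi X-\frac1p\nabla\chi,$$
with $\nabla\chi=0$ on the null set where $\chi$ is not differentiable. The density $\gamma$ of $X$ satisfies $\nabla\gamma=-pX\gamma$. Hence $\nabla(\chi\gamma)=-pY\gamma$ almost everywhere, and integration by parts gives the first identity in (1).

Both $\chi$ and $\gamma$ are invariant under $X\mapsto OXO'$ for orthogonal $O,O'$. Therefore $OYO'$ has the same law as $Y$. Sign changes of rows and columns show that $\mathbb E[Y_{ij}Y_{i'j'}]=0$ for distinct entries. Permutations show that all entries have the same second moment, which we call $y^2/p$. It is nonzero by the first identity, since $\mathbb E\chi>0$. The triangle inequality in $L^2$ gives
$$y\sqrt q=(\mathbb E\|Y\|_F^2)^{1/2}\le\sqrt q+\frac2{\eta p}.$$

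Davidson and Szarek (2001, Theorem II.13) prove that for all $t>0$,
$$\mathbb P\big(s(X)>\sqrt{q/p}+t\big)\le2e^{-pt^2/2}.$$
With $t=\eta/4$, this yields $\mathbb E\chi\ge\mathbb P(s(X)\le\eta/2)\ge1-2e^{-\eta^2p/32}$. ∎

## Appendix C. Proof for Lemma 7

For $d=0$, take $J=(x_0)$, where $x_0$ maximizes $|wf|$.

Let $d\ge1$, and let $p$ attain $E_{d-1}$. The functions $w(x)x^l$ with $0\le l<d$ form a Haar system. By the alternation theorem (Cheney, 1966), there are points $x_0<\dots<x_d$ in $[a,b]$ at which $w(f-p)$ takes the values $\pm E_{d-1}$ with alternating signs.

Choose $c_j$ proportional to $1/\prod_{i\ne j}(x_j-x_i)$, normalized by $\sum_j|c_j|/w(x_j)=1$. These divided-difference weights are nonzero, alternate in sign, and annihilate polynomials of degree less than $d$. Consequently,
$$\Big|\sum_jc_jf(x_j)\Big|=\Big|\sum_jc_j(f-p)(x_j)\Big|=E_{d-1}.$$
Set $D=\operatorname{diag}(x_0,\dots,x_d)$, $u_j=(|c_j|/w(x_j))^{1/2}$ and $z_j=c_j/u_j$. Then
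$$|u|=|w(D)^{-1}z|=1,\qquad\langle z,D^lu\rangle=0\quad(0\le l<d),\qquad|\langle z,f(D)u\rangle|=E_{d-1}.$$

The vectors $u,Du,\dots,D^du$ are independent by the Vandermonde determinant. Orthonormalize them in this order, and let $J$ be the matrix of $D$ in the resulting basis. It is symmetric and vanishes below the first subdiagonal, so it is tridiagonal. The first basis vector is $u$ and the last is $\pm z/|z|$. Hence $\zeta=1/|z|$ and $|f(J)_{d0}|=E_{d-1}/|z|=\zeta E_{d-1}$. ∎
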